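# Generalized ε-quasi-solutions in multiobjective optimization problems: Boundedness criteria and asymptotic cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, López and Novo obtained existence results and a bound for the generalized ε-quasi-solutions of convex multiobjective problems. We prove exact results of both kinds, for a solid order cone and a compact convex set of error directions. For convex problems in $\mathbb R^n$ with a convex or radial perturbation, one asymptotic inequality is necessary and sufficient for the weak ε-quasi-solution set to be nonempty and bounded. When the error directions are interior to the cone and the perturbation is an asymmetric norm, we obtain three further results. First, for convex objectives on $\mathbb R^n$ and a cone containing the orthant, we bound the asymptotic cone of this set in terms of the asymptotic data, and we show that a problem with the same data attains the bound for all but countably many ε. Second, for convex or nonconvex problems in $\mathbb R^n$ having a finite-valued asymptotic problem, we compute the cone for all but countably many ε. Third, for objectives bounded below on bounded subsets of a Banach space, a growth condition characterizes nonemptiness and boundedness for all positive ε but at most one.

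*MSC:* 90C29, 90C25, 49J52

*Keywords:* Multiobjective optimization; ε-efficiency; Existence theorems; Asymptotic analysis; Ekeland's variational principle

## 1. Introduction

Our subject is the set of approximate solutions of the problem

$$D-\operatorname{Min}\{f(x):x\in C\}.\tag{$\mathcal P$}$$

Here $C$ is a nonempty closed subset of a real Banach space $X$, the map $f:X\to\mathbb R^m$ is continuous, and $D\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior.

Gutiérrez, López and Novo [1] introduced generalized ε-quasi-solutions, which extend Loridan's ε-quasi-Pareto solutions [2] and several notions of ε-efficiency. We use the concept in the following form. Throughout, $G\subset D\setminus\{0\}$ is a nonempty compact convex set of error directions, and the perturbation $\varphi:X\to\mathbb R_+$ is upper semicontinuous.

**Definition 1.1.** Let $\varepsilon\ge0$. A point $x_0\in C$ is a generalized ε-quasi-solution, written $x_0\in\mathrm{QE}(\varepsilon,\varphi)$, if no $x\in C$ satisfies

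$$f(x_0)-f(x)\in\varepsilon\varphi(x-x_0)G+(D\setminus\{0\}).$$

Replacing $D\setminus\{0\}$ by $\operatorname{int}D$ defines the set $\mathrm{QW}(\varepsilon,\varphi)$ of weak generalized ε-quasi-solutions.

Loridan's notion corresponds to $D=\mathbb R^m_+$, $G=\{q\}$, $\varphi=\|\cdot\|$ and $\varepsilon=1$. The choice $\varphi\equiv1$ gives ε-efficient solutions. For $\varepsilon=0$ we recover the efficient set $\mathrm E$ and the weak efficient set $\mathrm{WE}$.

In [1], existence results and a bound for the ε-quasi-solution set were proved by asymptotic analysis under convexity assumptions. Gutiérrez, López and Martínez [3] proved an existence result and a bound for the asymptotic cone in set optimization. Broader notions of quasi efficiency and their scalarizations are studied in [4,5]. For exact solutions, Deng [6] found a condition that is both necessary and sufficient.

**Theorem 1.1** (Deng). *Let $X=\mathbb R^n$ and $D=\mathbb R^m_+$, and let $C,f_1,\dots,f_m$ be convex. Then $\mathrm{WE}$ is nonempty and compact if and only if $f_i^\infty(v)>0$ for all $i$ and all $v\in C^\infty\setminus\{0\}$.*

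Related results for exact solutions appear in [7–9]. Inner and outer estimates for the asymptotic cones of efficient sets were given by Flores-Bazán and Lara [10].

For $\varepsilon>0$ we have not found a counterpart of Theorem 1.1, nor a determination of the best asymptotic bound. We address three questions.

1. *When is the quasi-solution set nonempty and bounded?* Theorem 4.1 answers this for every $\varepsilon\ge0$, for convex problems in $\mathbb R^n$ with convex or radial $\varphi$.
2. *What is the best bound for its asymptotic cone in terms of $C^\infty$ and the $f_i^\infty$?* Theorem 5.1 finds it, for all but countably many $\varepsilon$. The data are convex on $\mathbb R^n$, with no growth restriction. We assume that $\mathbb R^m_+\subset D$, that $G\subset\operatorname{int}D$, and that $\inf_{t>0}\varphi(t\,\cdot)/t$ is an asymmetric norm.
3. *Is convexity needed?* Let $G\subset\operatorname{int}D$. Theorem 4.2 answers the first question in Banach spaces without convexity, for all $\varepsilon>0$ but at most one. It requires a coercive subadditive $\varphi$ and objectives bounded below on bounded sets. Theorem 5.2 computes the asymptotic cone for all but countably many $\varepsilon$, when the problem in $\mathbb R^n$ has a finite-valued asymptotic problem and $\varphi$ is, for instance, a norm.

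Some of our tools are classical. Theorem 4.2 adapts the use of Ekeland's principle [11] to deduce coercivity, as in [12]. The proof of Theorem 5.2 applies to rescaled problems the stability of Ekeland points, an idea due to Attouch and Riahi [13] and extended to vector functions in [14]. In Theorem 5.1 we pass from approximate to exact subgradient inequalities in the manner of Brøndsted and Rockafellar [15].

Section 2 fixes the notation, and Section 3 collects basic properties of quasi-solutions. Section 4 treats existence and boundedness, including the role of reflexivity. Section 5 is devoted to the asymptotic cone.

## 2. Notations and preliminaries

We also write $(C,f)$ for problem $(\mathcal P)$. The symbol $\operatorname{ri}$ denotes relative interior, and $\mathrm B(x,r)$ is a closed ball. The dual cone $D^+$ is pointed and solid. For $\lambda\in D^+$ put

$$f_\lambda=\langle\lambda,f\rangle,\qquad \tau(\lambda)=\min_{g\in G}\langle\lambda,g\rangle .$$

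The function $\tau$ is continuous, nonnegative on $D^+$ and positive on $\operatorname{int}D^+$. By separation, for $c\ge0$,

$$y\in cG+\operatorname{int}D\iff\langle\lambda,y\rangle>c\,\tau(\lambda)\quad\forall\lambda\in D^+\setminus\{0\}.\tag{2.1}$$

If $G\subset\operatorname{int}D$, the set $\Lambda=\{\lambda\in D^+:\tau(\lambda)=1\}$ is compact and generates $D^+$. The problem is *convex* if $C$ and all $f_\lambda$, $\lambda\in D^+$, are convex.

The asymptotic cone $H^\infty$ of $H\subset\mathbb R^n$ consists of the limits of $x_k/t_k$ with $x_k\in H$ and $t_k\to\infty$. Thus $H^\infty=\{0\}$ exactly when $H$ is nonempty and bounded. For a convex function $g:\mathbb R^n\to\mathbb R$, the asymptotic function

$$g^\infty(v)=\sup_{t>0}\frac{g(x+tv)-g(x)}t$$

does not depend on $x$. We use two standard facts [16,17]:

- if $x_k/t_k\to v$ and $t_k\to\infty$, then $\liminf g(x_k)/t_k\ge g^\infty(v)$;
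- the minimizers of $g$ on a closed convex set $C$ form a nonempty bounded set if and only if $g^\infty>0$ on $C^\infty\setminus\{0\}$.

An *asymmetric norm* on $\mathbb R^n$ is a sublinear function $\nu$ that is positive off the origin. We put $\nu^*(p)=\max\{-\langle p,u\rangle:\nu(u)\le1\}$, so that $\langle p,u\rangle\ge-\nu^*(p)\nu(u)$.

**Lemma 2.1.** *Let $A(\varepsilon)$, $\varepsilon>0$, be an increasing family of closed subsets of $\mathbb R^n$. Then $A(\varepsilon)=\bigcap_{\varepsilon'>\varepsilon}A(\varepsilon')$ for all but countably many $\varepsilon$.*

**Proof.** For $U$ in a countable base of open sets, let $e_U=\inf\{\varepsilon:A(\varepsilon)\cap U\ne\emptyset\}$. Suppose that $\varepsilon$ differs from every $e_U$ and that $v$ belongs to the intersection. Each $U\ni v$ has $e_U\le\varepsilon$, hence $e_U<\varepsilon$, and so it meets $A(\varepsilon)$. Therefore $v\in A(\varepsilon)$. □

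## 3. Generalized ε-quasi-solutions

We say that $x\in C$ *dominates* $x_0$ if $f(x_0)-f(x)\in\varepsilon\varphi(x-x_0)G+\operatorname{int}D$. By (2.1) and upper semicontinuity,

$$\{(y,u):y\in\varepsilon\varphi(u)G+\operatorname{int}D\}\ \text{ is open}.\tag{3.1}$$

In particular, $\mathrm{QW}(\varepsilon,\varphi)$ is closed. Clearly $\mathrm{QE}\subset\mathrm{QW}$, and both sets increase with the function $\varepsilon\varphi$.

The results below depend on $\varphi$ mainly through its largest positively homogeneous minorant,

$$\varphi_0(u)=\inf_{t>0}\varphi(tu)/t.$$

If $\varphi$ is convex, then $\varphi_0$ is sublinear, being a partial infimum of the convex function $(u,r)\mapsto r\varphi(u/r)$. If $\varphi$ is *radial*, that is, $\varphi=\theta(\|\cdot\|)$ for some function $\theta$, then $\varphi_0$ is a nonnegative multiple of the norm.

The next two lemmas are of a known type; compare [4,5] and [11,18], respectively.

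**Lemma 3.1.** *If $x_0\in C$ and some $\lambda\in D^+\setminus\{0\}$ satisfies*

$$f_\lambda(x)+\varepsilon\tau(\lambda)\varphi(x-x_0)\ge f_\lambda(x_0)\quad\forall x\in C,$$

*then $x_0\in\mathrm{QW}(\varepsilon,\varphi)$. The converse holds if the problem and $\varphi$ are convex.*

**Proof.** The first assertion follows from (2.1). For the converse, separate $0$ from the open convex set $\bigcup_{x\in C}\big(f(x)-f(x_0)+\varepsilon\varphi(x-x_0)G+\operatorname{int}D\big)$. □

Consider the following hypothesis, which holds for asymmetric norms and for $\|\cdot\|^p$ with $0<p\le1$.

**(S)** $\varphi$ is continuous and subadditive, $\varphi(0)=0$, $\inf_{\|u\|\ge r}\varphi(u)>0$ for all $r>0$, and $\varphi(u)\to\infty$ as $\|u\|\to\infty$.

Such a function is bounded on bounded sets. When $G\subset\operatorname{int}D$, define the section

$$S_\varepsilon(x)=\{y\in C:f_\lambda(y)+\varepsilon\varphi(y-x)\le f_\lambda(x)\ \ \forall\lambda\in\Lambda\}.$$

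**Lemma 3.2.** *Assume $G\subset\operatorname{int}D$, (S), $\varepsilon>0$ and $x\in C$. If some $f_\lambda$, $\lambda\in\Lambda$, is bounded below on $S_\varepsilon(x)$, then $S_\varepsilon(x)$ meets $\mathrm{QE}(\varepsilon,\varphi)$.*

**Proof.** Sections are closed, and $y\in S_\varepsilon(x)$ implies $S_\varepsilon(y)\subset S_\varepsilon(x)$. Starting from $x_1=x$, choose $x_{k+1}\in S_\varepsilon(x_k)$ that minimizes $f_\lambda$ on this set up to $2^{-k}$. Then $\varepsilon\varphi(\cdot-x_{k+1})\le2^{-k}$ on $S_\varepsilon(x_{k+1})$. By completeness these nested sections shrink to a point $y$, and $S_\varepsilon(y)=\{y\}$. Hence $y\in\mathrm{QE}(\varepsilon,\varphi)$. □

**Lemma 3.3.** *Let $X=\mathbb R^n$ and $G\subset\operatorname{int}D$, and let $\nu\ge\varphi_0$ be an asymmetric norm. Suppose that the problem is convex or that $\limsup_{\|u\|\to\infty}\varphi(u)/\nu(u)\le1$. Then for $0\le\varepsilon<\varepsilon'$ there is $r>0$ with*

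$$\mathrm{QW}(\varepsilon,\varphi)\subset\mathrm{QE}(\varepsilon',\nu)+\mathrm B(0,r).$$

**Proof.** Let $x\in\mathrm{QW}(\varepsilon,\varphi)$, and form $S=S_{\varepsilon'}(x)$ with the perturbation $\nu$. Since no point dominates $x$,

$$\varepsilon'\nu(y-x)\le\varepsilon\varphi(y-x)\quad\forall y\in S.$$

Under the second assumption this gives $S\subset\mathrm B(x,r)$, with $r$ independent of $x$.

Suppose instead that the problem is convex. Each unit vector $u$ admits $t>0$ with $\varepsilon\varphi(tu)<\varepsilon'\nu(tu)$. By upper semicontinuity and compactness of the sphere, we can always take $t\le r$ for a fixed $r$. The set $S$ is convex and contains $x$, so again $S\subset\mathrm B(x,r)$. In both cases Lemma 3.2 completes the proof. □

## 4. Existence and boundedness results

We begin with convex problems in finite dimensions. Here $G$ may meet the boundary of $D$, as Loridan's definition allows.

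**Theorem 4.1.** *Let $(\mathcal P)$ be a convex problem in $\mathbb R^n$ and let $\varepsilon\ge0$. Consider the condition*

$$f_\lambda^\infty(v)>\varepsilon\,\tau(\lambda)\,\varphi_0(-v)\quad\forall\lambda\in D^+\setminus\{0\},\ \forall v\in C^\infty\setminus\{0\}.\tag{4.1}$$

*(a) If (4.1) holds, then $\mathrm{QE}(\varepsilon,\varphi)$ is nonempty and $\mathrm{QW}(\varepsilon,\varphi)$ is compact.*

*(b) If $\varphi$ is convex or radial and $\mathrm{QW}(\varepsilon,\varphi)$ is nonempty and bounded, then (4.1) holds.*

**Proof.** Write $W=\mathrm{QW}(\varepsilon,\varphi)$.

(a) For $\lambda\in\operatorname{int}D^+$, the function $f_\lambda$ has a minimizer on $C$. This point lies in $\mathrm E\subset\mathrm{QE}(\varepsilon,\varphi)$.

Fix $\bar x\in C$. If $W$ is unbounded, there are $x_k=\bar x+t_kv_k\in W$ with $t_k\to\infty$, $\|v_k\|=1$ and $v_k\to v\in C^\infty$. On the unit sphere of $D^+$, the continuous functions

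$$\lambda\mapsto\frac{f_\lambda(\bar x+Tv)-f_\lambda(\bar x)}T-\varepsilon\tau(\lambda)\frac{\varphi(-sv)}s,\qquad T,s>0,$$

form an upward directed family whose supremum is positive. By compactness, one of them is positive everywhere. For this pair $(T,s)$, (2.1) and (3.1) give

$$\frac sT\big(f(\bar x+Tv_k)-f(\bar x)\big)\in\varepsilon\varphi(-sv_k)G+\operatorname{int}D$$

for large $k$. When $t_k\ge T+s$, convexity shows that $f(x_k)-f(x_k-sv_k)$ exceeds the left side by an element of $D$. Thus $x_k-sv_k\in C$ dominates $x_k$, a contradiction.

(b) As $\varphi_0$ is sublinear, $\varphi_0(-\,\cdot)$ is the support function of a compact convex set $P\ni0$. For $z=(\lambda,p)$ in the connected set $Z=(D^+\setminus\{0\})\times P$, put

$$g_z=f_\lambda-\varepsilon\tau(\lambda)\langle p,\cdot\rangle.$$

Since $\langle p,u\rangle\ge-\varphi_0(u)\ge-\varphi(u)$, Lemma 3.1 shows that every minimizer of $g_z$ on $C$ lies in $W$. Let $Z_0$ be the set of those $z$ for which a minimizer exists.

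The set $Z_0$ is closed in $Z$, because $W$ is bounded. For $z\in Z_0$ the minimizers form a bounded set, so $g_z^\infty>0$ on $C^\infty\setminus\{0\}$. The map $(z,v)\mapsto g_z^\infty(v)$ is lower semicontinuous, so this positivity persists near $z$. Hence $Z_0$ is also open.

If $Z_0\ne\emptyset$, it follows that $Z_0=Z$, and (4.1) is obtained by choosing $p$ with $\langle p,v\rangle=\varphi_0(-v)$. It remains to prove that $Z_0\neq\emptyset$. Fix $x_0\in W$.

*Convex $\varphi$.* Take $\lambda$ from Lemma 3.1. By the sandwich theorem for a convex and a finite concave function, there is an affine function $a(u)=\langle p',u\rangle-\delta$ with

$$a\ge-\varepsilon\tau(\lambda)\varphi\ \text{ on }\mathbb R^n,\qquad f_\lambda(x)-f_\lambda(x_0)\ge a(x-x_0)\ \text{ on }C.$$

The second inequality gives $\delta\ge0$. The first then gives $\langle p',\cdot\rangle\ge-\varepsilon\tau(\lambda)\varphi_0$, so $p'=\varepsilon\tau(\lambda)p$ for some $p\in P$. Put $z=(\lambda,p)$, and note that $g_z\ge g_z(x_0)-\delta$ on $C$. If $x\in C$ and $g_z(x)\le g_z(x_0)$, then

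$$f_\lambda(y)-f_\lambda(x)\ge a(y-x)\ge-\varepsilon\tau(\lambda)\varphi(y-x)\quad\forall y\in C.$$

So this sublevel set lies in $W$ and is compact. Hence $z\in Z_0$.

*Radial $\varphi=\theta(\|\cdot\|)$.* If $\mathrm{WE}\neq\emptyset$, Lemma 3.1 with a zero perturbation gives $(\lambda,0)\in Z_0$ for some $\lambda$. Suppose that $\mathrm{WE}=\emptyset$. By convexity, each $x\in C$ is then a limit of points $y\in C$ with $f(x)-f(y)\in\operatorname{int}D$. For $R\ge0$ define

$$\mu(R)=\max\{t\ge0:f(x_0)-f(x)\in tG+D\text{ for some }x\in C\cap\mathrm B(x_0,R)\},$$

and let $x_R$ attain the maximum. The function $\mu$ is finite, nondecreasing and concave, with $\mu(0)=0$. Therefore it is subadditive. Also, for $y\in C$ and $c\geq 0$,

$$f(x_0)-f(y)\in cG+\operatorname{int}D\implies\mu(\|y-x_0\|)>c.\tag{4.2}$$

Let $y\to x_R$ in $C$ with $f(x_R)-f(y)\in\operatorname{int}D$. Then $f(x_0)-f(y)\in\mu(R)G+\operatorname{int}D$. By (4.2), $\|y-x_0\|>R$. Since $x_0\in W$, also $\varepsilon\varphi(y-x_0)>\mu(R)$. Passing to the limit, we get

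$$\|x_R-x_0\|=R,\qquad\mu(R)\le\varepsilon\theta(R)\qquad\forall R\ge0.$$

If some $y$ dominated $x_R$, then (4.2) with $r=\|y-x_R\|$ would give

$$\mu(R+r)>\mu(R)+\varepsilon\theta(r)\ge\mu(R)+\mu(r),$$

contrary to subadditivity. Thus $x_R\in W$ for every $R$, which contradicts the boundedness of $W$. □

**Corollary 4.1.** *Let $(\mathcal P)$ be a convex problem in $\mathbb R^n$ with $\mathrm{WE}$ nonempty and bounded. Then $\mathrm{QW}(\varepsilon,\varphi)$ converges to $\mathrm{WE}$ in the Hausdorff distance as $\varepsilon\downarrow0$.*

**Proof.** Part (b) with a zero perturbation gives (4.1) for $\varepsilon=0$. By lower semicontinuity, $f_\lambda^\infty(v)$ is bounded away from $0$ on unit vectors $\lambda\in D^+$, $v\in C^\infty$. Since $\varphi_0\le\varphi$ is bounded on the unit sphere, (4.1) holds for small $\varepsilon$. The sets $\mathrm{QW}(\varepsilon,\varphi)$ are then compact and decrease to $\mathrm{WE}$. □

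For a continuous positively homogeneous $\varphi$, convexity of $\varphi$ is necessary for any criterion of this kind.

**Example 4.1.** Let $m=1$, $D=\mathbb R_+$, $G=\{1\}$, $\varepsilon=1$ and $C=\mathbb R^n$ with the Euclidean norm. Suppose that $\varphi$ is continuous and positively homogeneous but not convex. There are a unit vector $v$ and a number $c$ with

$$\sup\{\langle p,v\rangle:\langle p,\cdot\rangle\le\varphi\}<c<\varphi(v).$$

Consider

$$h(x)=M\|x\|-(M+c)\langle v,x\rangle,\qquad\tilde h(x)=M\sqrt{1+\|x\|^2}-(M+c)\langle v,x\rangle.$$

For large $M$ we have $h\ge-\varphi$, so $0$ is a quasi-solution for $h$. A gradient $p$ at a quasi-solution satisfies $\langle-p,\cdot\rangle\le\varphi$, and hence $\langle p,v\rangle>-c$. However, all gradients of $h$ and $\tilde h$ satisfy $\langle p,v\rangle\le-c$. So the quasi-solution set is $\{0\}$ for $h$ and empty for $\tilde h$, although $h^\infty=\tilde h^\infty$.

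Now let $X$ be any Banach space, and drop convexity. Assuming $G\subset\operatorname{int}D$ and (S), put

$$\underline f=\min_{\lambda\in\Lambda}f_\lambda,\qquad\beta=\liminf_{x\in C,\ \|x\|\to\infty}\frac{\underline f(x)}{\varphi(-x)},$$

with $\beta=+\infty$ if $C$ is bounded.

**Theorem 4.2.** *Assume $G\subset\operatorname{int}D$ and (S), and let $\underline f$ be bounded below on bounded subsets of $C$.*

*(a) If $0<\varepsilon<\beta$, then $\mathrm{QE}(\varepsilon,\varphi)$ is nonempty and $\mathrm{QW}(\varepsilon,\varphi)$ is bounded.*

*(b) If $0\le\varepsilon'<\varepsilon$, $\mathrm{QW}(\varepsilon',\varphi)$ is nonempty and $\mathrm{QE}(\varepsilon,\varphi)$ is bounded, then $\varepsilon\le\beta$.*

*Consequently, for all $\varepsilon>0$ with at most one exception, each of the sets $\mathrm{QE}(\varepsilon,\varphi)$ and $\mathrm{QW}(\varepsilon,\varphi)$ is nonempty and bounded if and only if $\varepsilon<\beta$.*

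**Proof.** (a) The function $\underline f$ is bounded below on $C$, so Lemma 3.2 gives existence. A fixed $\bar x\in C$ dominates no $x\in\mathrm{QW}(\varepsilon,\varphi)$. Hence

$$\underline f(x)\le\max_{\lambda\in\Lambda}f_\lambda(\bar x)+\varepsilon\varphi(\bar x)+\varepsilon\varphi(-x)$$

for all such $x$. As $\varepsilon<\beta$, these points form a bounded set.

(b) Let $x_0\in\mathrm{QW}(\varepsilon',\varphi)$, $x\in C$ and $y\in S_\varepsilon(x)$. For some $\lambda\in\Lambda$,

$$f_\lambda(x_0)\le f_\lambda(y)+\varepsilon'\varphi(y-x_0)\le f_\lambda(x)-(\varepsilon-\varepsilon')\varphi(y-x)+\varepsilon'\varphi(x-x_0).$$

Thus every section $S_\varepsilon(x)$ is bounded. By Lemma 3.2 it contains a point $y\in\mathrm{QE}(\varepsilon,\varphi)$, and

$$\underline f(x)\ge\underline f(y)+\varepsilon\varphi(y-x)\ge\underline f(y)-\varepsilon\varphi(-y)+\varepsilon\varphi(-x).\tag{4.3}$$

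The points $y$ range over a bounded set, so $\beta\ge\varepsilon$.

Finally, let $\varepsilon_0=\inf\{\varepsilon>0:\mathrm{QW}(\varepsilon,\varphi)\ne\emptyset\}$. If $\beta>0$, then $\varepsilon_0=0$ and the only possible exception is $\beta$. If $\beta\le0$, the only possible exception is $\varepsilon_0$. □

For convex problems, an exception at $\varepsilon_0$ is tied to the geometry of the space.

**Theorem 4.3.** *A Banach space $X$ is reflexive if and only if the following holds for every equivalent norm $\varphi$, every convex problem on $X$ with $G\subset\operatorname{int}D$, and every $\varepsilon>0$: if $\mathrm{QW}(\varepsilon,\varphi)$ is nonempty and bounded, then $\varepsilon\le\beta$.*

**Proof.** Let $X$ be reflexive, and let $\mathrm{QW}(\varepsilon,\varphi)$ be bounded and contain a point $x_0$. Convexity and local boundedness of $f$ make $\underline f$ bounded below on bounded sets. By the argument leading to (4.3), it suffices to show that all sections are bounded.

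Suppose that $y_k\in S_\varepsilon(x)$ and $\varphi(y_k-x)\to\infty$. Let $u$ be a weak cluster point of $(y_k-x)/\varphi(y_k-x)$. Then $\varphi(u)\le1$. Convexity and weak lower semicontinuity give

$$x+tu\in C,\qquad f_\lambda(x+tu)\le f_\lambda(x)-\varepsilon t\qquad\forall t>0,\ \lambda\in\Lambda.$$

In particular $u\ne0$. Recession directions of closed convex sets do not depend on the base point, so the same relations hold at $x_0$. Hence $x_0+\mathbb R_+u\subset S_\varepsilon(x_0)$. A point dominating an element of $S_\varepsilon(x_0)$ would dominate $x_0$. So this ray lies in $\mathrm{QW}(\varepsilon,\varphi)$, a contradiction.

Conversely, write a nonreflexive $X$ as $\mathbb R\times Y$ with $Y$ nonreflexive, and let $\varphi(s,y)=\max\{|s|,\|y\|\}$. By Šmulian's theorem [19, V.6.2], the ball of radius $1/2$ in $Y$ contains a decreasing sequence of nonempty closed convex sets $B_k$ with empty intersection. Let $M_k$ be the closed convex cone generated by $\{1\}\times B_k$. Measuring distances with $\varphi$, put

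$$g=\sum_{k\ge1}2^{-k}\operatorname{dist}(\cdot,M_k),\qquad f(s,y)=g(s,y)-s.$$

Take $C=X$, $D=\mathbb R_+$ and $G=\{1\}$. As $f\ge-\varphi$ and $f(0)=0$, we have $0\in\mathrm{QW}(1,\varphi)$.

Let $x=(s,y)\ne0$, so that $g(x)>0$. Put $t=4\varphi(x)$ and $z=t(1,b_k)$ with $b_k\in B_k$. Then $\varphi(z-x)=t-s$ and $g(z)\le2^{-k}t$. For large $k$,

$$f(z)+\varphi(z-x)-f(x)=g(z)-g(x)<0.$$

Thus $\mathrm{QW}(1,\varphi)=\{0\}$. On the other hand, $f(t(1,b_1))\le-t/2$ for all $t>0$, so $\beta<0$. □

## 5. The asymptotic cone of the quasi-solution set

In this section $X=\mathbb R^n$, $G\subset\operatorname{int}D$, and $\nu$ is an asymmetric norm.

Suppose first that $C,f_1,\dots,f_m$ are convex and that $\mathbb R^m_+\subset D$, so that $\Lambda\subset\mathbb R^m_+$. Put $h_i=f_i^\infty$ for $i\ge1$, and let $h_0$ be the indicator function of $C^\infty$. Each $h_i$, which may take the value $+\infty$, is the support function of

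$$K_i=\{p:\langle p,\cdot\rangle\le h_i\}.$$

In particular, $K_0$ is the polar cone of $C^\infty$.

**Definition 5.1.** A sequence $(v_k,\lambda^k,p_0^k,\dots,p_m^k)$ in $\mathbb R^n\times\Lambda\times K_0\times\dots\times K_m$ is *admissible* for $v\in C^\infty$ if $v_k\to v$ and

(i) $\liminf_k\langle p_i^k,v_k\rangle\ge h_i(v)$ for $0\le i\le m$;

(ii) for each $p\in\operatorname{ri}K_0$, we have $\langle p,v_k\rangle\le0$ for all large $k$.

Its *cost* is $\liminf_k\nu^*\big(p_0^k+\sum_{i=1}^m\lambda_i^kp_i^k\big)$. Let $\sigma(v)$ be the infimum of these costs, and put

$$R(\varepsilon)=\{v\in C^\infty:\sigma(v)\le\varepsilon\}.$$

This set depends on $(C,f)$ only through $C^\infty,f_1^\infty,\dots,f_m^\infty$. Proposition 5.1 below gives a form without sequences, under a qualification condition.

**Theorem 5.1.** *Let $C,f_1,\dots,f_m$ be convex and let $\mathbb R^m_+\subset D$.*

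*(a) If $\varphi_0\le\nu$, then $\mathrm{QW}(\varepsilon,\varphi)^\infty\subset R(\varepsilon)$ for every $\varepsilon\ge0$.*

*(b) There are a closed convex set $\tilde C$ and convex functions $\tilde f_i:\mathbb R^n\to\mathbb R$, with $\tilde C^\infty=C^\infty$ and $\tilde f_i^\infty=f_i^\infty$, having the following property. Whenever $\varphi_0=\nu$, the quasi-solution sets of $(\tilde C,\tilde f)$ satisfy*

$$R(\varepsilon')\subset\mathrm{QE}(\varepsilon,\varphi)^\infty\qquad\text{for all }0\le\varepsilon'<\varepsilon,$$

*and*

$$\mathrm{QE}(\varepsilon,\varphi)^\infty=\mathrm{QW}(\varepsilon,\varphi)^\infty=R(\varepsilon)\qquad\text{for all but countably many }\varepsilon.$$

**Proof.** (a) Let $v\in\mathrm{QW}(\varepsilon,\varphi)^\infty$ and $\varepsilon'>\varepsilon$. By Lemma 3.3 there are $x_k\in\mathrm{QW}(\varepsilon',\nu)$ and $t_k\to\infty$ with $x_k/t_k\to v$. Lemma 3.1 and the subdifferential sum rule provide $\lambda^k\in\Lambda$, subgradients $p_i^k\in\partial f_i(x_k)\subset K_i$, and a normal $p_0^k\in K_0$ to $C$ at $x_k$, such that

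$$\nu^*\Big(p_0^k+\sum_{i=1}^m\lambda_i^kp_i^k\Big)\le\varepsilon'.$$

Let $L=C^\infty\cap(-C^\infty)$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Then $C+L=C$, and $K_0$ spans $L^\perp$. After passing to a subsequence, either $(\pi x_k)$ is bounded or $\|\pi x_k\|\to\infty$. Put $b_k=\pi x_k$ in the first case, and let $b_k$ be a fixed $\bar x\in C$ in the second. In both cases $(b_k)$ is a bounded sequence in $C$, and $v_k=(x_k-b_k)/t_k\to v$.

Condition (i) follows from

$$\langle p_0^k,v_k\rangle\ge0,\qquad\langle p_i^k,v_k\rangle\ge\frac{f_i(x_k)-f_i(b_k)}{t_k}.$$

In the first case $v_k\in L$, so (ii) holds. In the second, all cluster points of $\pi v_k/\|\pi v_k\|$ are nonzero elements of $C^\infty\cap L^\perp$. Every $p\in\operatorname{ri}K_0$ is strictly negative on such elements, so (ii) holds again. Hence $\sigma(v)\le\varepsilon'$, and we let $\varepsilon'\downarrow\varepsilon$.

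(b) *Step 1: choice of slopes and points.* The set $\Gamma=\{(v,\alpha)\in C^\infty\times\mathbb R:\sigma(v)<\alpha\}$ is nonempty, because $\sigma(0)<\infty$. Choose a sequence $(w_k,\alpha_k)$ in $\Gamma$ that has every point of $\Gamma$ as a cluster point. For $0\le i\le m$, choose a dense sequence $(r_i^k)_{k\ge1}$ in $\operatorname{ri}K_i$.

We proceed by induction on $k$. Put

$$A_i^k=\{r_i^1,\dots,r_i^k,p_i^1,\dots,p_i^{k-1}\}\subset K_i.$$

The construction will keep $A_0^k\subset\operatorname{ri}K_0$. Take an admissible sequence for $w_k$ with cost less than $\alpha_k$. Select a suitable late term, and move its component $p_0$ slightly into $\operatorname{ri}K_0$. Since $\langle r,w_k\rangle\le h_i(w_k)$ for $r\in A_i^k$, we obtain $(v_k,\lambda^k,p_0^k,\dots,p_m^k)$ satisfying

$$\|v_k-w_k\|<\frac1k,\qquad\nu^*\Big(p_0^k+\sum_{i=1}^m\lambda_i^kp_i^k\Big)<\alpha_k,\tag{5.1}$$

$$\langle r,v_k\rangle<\langle p_i^k,v_k\rangle+\frac1k\qquad\forall r\in A_i^k,\ i\ge1,\tag{5.2}$$

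$$\langle p_0^k,v_k\rangle>-\frac1k,\qquad\langle r,v_k\rangle\le0\quad\forall r\in A_0^k.\tag{5.3}$$

Next choose $c_k\ge k$ so large that the functions

$$\ell_i^k(x)=\max\{\langle r_i^k,x\rangle,\langle p_i^k,x\rangle\}-c_k$$

satisfy

$$\ell_0^k\le0,\qquad\ell_i^k\le\langle r_i^1,\cdot\rangle\quad(i\ge1)\tag{5.4}$$

on the ball about $0$ of radius $\max\{k,\|x_1\|,\dots,\|x_{k-1}\|\}$. Finally, put $t_k=kc_k$ and $x_k=t_kv_k$.

*Step 2: the problem.* Define

$$\tilde f_i=\max\Big\{\langle r_i^1,\cdot\rangle,\ \sup_k\ell_i^k\Big\},$$

$$\tilde C=\big\{x:\ \langle r_0^k,x\rangle\le c_k,\ \ \langle p_0^k,x\rangle\le c_k+\max\{0,\langle p_0^k,x_k\rangle\}\ \ \forall k\big\}.$$

By (5.4), the functions $\tilde f_i$ are finite. Also $0\in\tilde C$. The slopes used with index $i$ form a dense subset of $K_i$, so $\tilde f_i^\infty=h_i$ and $\tilde C^\infty=C^\infty$.

Each $x_k$ belongs to $\tilde C$. Indeed, the constraints of index $j>k$ hold by (5.4), the one involving $p_0^k$ holds by definition, and the others hold by (5.3). Moreover, (5.3) and $t_k/k=c_k$ give

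$$\langle p_0^k,x-x_k\rangle\le2c_k\quad\forall x\in\tilde C.$$

By (5.2) and (5.4), $\tilde f_i(x_k)\le\langle p_i^k,x_k\rangle+c_k$. Since $\tilde f_i\ge\langle p_i^k,\cdot\rangle-c_k$, it follows that

$$\tilde f_i(x)-\tilde f_i(x_k)\ge\langle p_i^k,x-x_k\rangle-2c_k\quad\forall x.$$

Combining these inequalities with (5.1), we obtain

$$\tilde f_{\lambda^k}(x)-\tilde f_{\lambda^k}(x_k)\ge-\alpha_k\,\nu(x-x_k)-M\frac{t_k}k\quad\forall x\in\tilde C,\tag{5.5}$$

where $M=2+2\max_{\lambda\in\Lambda}\sum_i\lambda_i$.

*Step 3: quasi-solutions near $x_k$.* Let $\sigma(v)<\alpha<\varepsilon$, and take a subsequence along which $(w_k,\alpha_k)\to(v,\alpha)$. Form the sections of $(\tilde C,\tilde f)$ with the perturbation $\nu$. By (5.5),

$$(\varepsilon-\alpha_k)\,\nu(y-x_k)\le Mt_k/k\quad\forall y\in S_\varepsilon(x_k).$$

For large $k$, Lemma 3.2 therefore gives $y_k\in\mathrm{QE}(\varepsilon,\nu)$ with $\|y_k-x_k\|=o(t_k)$. Hence $y_k/t_k\to v$.

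Put $A(\varepsilon)=\mathrm{QE}(\varepsilon,\nu)^\infty$. We have shown that $R(\varepsilon')\subset A(\varepsilon)$ for $\varepsilon'<\varepsilon$. If $\varphi_0=\nu$, then $\nu\le\varphi$, and part (a) yields

$$A(\varepsilon)\subset\mathrm{QE}(\varepsilon,\varphi)^\infty\subset\mathrm{QW}(\varepsilon,\varphi)^\infty\subset R(\varepsilon)\subset\bigcap_{\varepsilon''>\varepsilon}A(\varepsilon'').$$

Lemma 2.1 finishes the proof. □

**Remark 5.1.** Suppose that $\varphi_0=\nu$. By part (b), every bound expressed through $C^\infty$ and the $f_i^\infty$, and valid for all problems in this class, contains $R(\varepsilon)$ for all but countably many $\varepsilon$. We do not claim optimality when $\varphi_0$ is not an asymmetric norm, as happens for $\varphi\equiv1$.

The bound can be written as a multiplier rule. For $v\in C^\infty$ put

$$F_i(v)=\{p\in K_i:\langle p,v\rangle=h_i(v)\},\qquad N_i(v)=\{p\in K_i^\infty:\langle p,v\rangle\ge0\}.$$

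**Proposition 5.1.** *In the setting of Theorem 5.1, let $v\in C^\infty$. Suppose that $n_i\in N_i(v)$ and $\sum_{i=0}^mn_i=0$ imply $n_0=\dots=n_m=0$. Then $v\in R(\varepsilon)$ if and only if there are $\lambda\in\Lambda$, points $p_i\in F_i(v)$ for those $i$ with $\lambda_i>0$, and points $n_i\in N_i(v)$, such that*

$$\nu^*\Big(\sum_{\lambda_i>0}\lambda_ip_i+\sum_{i=0}^mn_i\Big)\le\varepsilon.$$

**Proof.** Let $\sigma(v)\le\varepsilon$. A diagonal choice gives a sequence with $v_k\to v$ that satisfies (i) and has $\limsup_k\nu^*(\sum_{i=0}^m a_i^k)\le\varepsilon$, where $a_0^k=p_0^k$ and $a_i^k=\lambda_i^kp_i^k$.

By (i), the numbers $\langle p_i^k,v_k\rangle$ are bounded below. Hence every limit of $\mu_kp_i^k$, with $\mu_k\ge0$ and $\mu_k\to0$, lies in $N_i(v)$. If $\sum_i\|a_i^k\|$ were unbounded, dividing by it and passing to a limit would contradict the hypothesis.

So we may assume that $a_i^k\to a_i$ and $\lambda^k\to\lambda$. Then $a_0\in N_0(v)$. For $i\geq1$ we have $a_i\in\lambda_iF_i(v)$ if $\lambda_i>0$, and $a_i\in N_i(v)$ if $\lambda_i=0$. This gives the required multipliers.

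Conversely, take $v_k=v$ and $p_0^k=n_0$, and choose $\lambda^k\in\Lambda\cap\operatorname{int}D^+$ with $\lambda^k\to\lambda$. All coordinates of $\lambda^k$ are positive. Put $p_i^k=r_i^k+n_i/\lambda_i^k$, where $r_i^k=p_i$ if $\lambda_i>0$. If $\lambda_i=0$, choose $r_i^k\in K_i$ with $\langle r_i^k,v\rangle\to h_i(v)$, slowly enough that $\lambda_i^kr_i^k\to0$. This sequence is admissible and has cost at most $\varepsilon$. □

**Example 5.1.** Let $C=\mathbb R^2$, $D=\mathbb R^2_+$, $G=\{(1,1)\}$ and $f(x)=(x_1^2+2|x_2|,\ x_2)$, and let $\varphi=\nu$ be the Euclidean norm. Then $K_0=\{0\}$, $K_1=\mathbb R\times[-2,2]$ and $K_2=\{(0,1)\}$. Proposition 5.1 gives

$$R(\varepsilon)=\{0\}\times(-\infty,0]\qquad\text{for }0\le\varepsilon<1.$$

By contrast, comparing quasi-solutions with a fixed feasible point gives only the estimate $\min_if_i^\infty(v)\le\varepsilon\|v\|$, which holds on a whole half-plane.

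We now drop the assumptions of convexity and $\mathbb R^m_+\subset D$, and compute the asymptotic cone of an individual problem.

**Definition 5.2.** Let $h:C^\infty\to\mathbb R^m$ be positively homogeneous. We call $(C^\infty,h)$ an *asymptotic problem* of $(C,f)$ if:

(A1) $\operatorname{dist}\big(f(x_k)/t_k-h(v),D\big)\to0$ whenever $x_k\in C$, $t_k\to\infty$ and $x_k/t_k\to v$;

(A2) for each $v\in C^\infty$ there are points $x(t)\in C$ with $x(t)/t\to v$ and $f(x(t))/t\to h(v)$ as $t\to\infty$.

We denote by $Q_h(\varepsilon)$ the weak ε-quasi-solution set of $(C^\infty,h)$ for the perturbation $\nu$.

These conditions hold if $C$ is convex or a cone and $f(x)=h(x)+o(\|x\|)$, with $h$ continuous and positively homogeneous on $\mathbb R^n$.

They also hold for every convex problem whose functions $f_\lambda^\infty$, $\lambda\in D^+$, are finite on $C^\infty$. In that case $h(v)=\lim_t f(\bar x+tv)/t$ exists, because $D^+$ spans $\mathbb R^m$, and this gives (A2). For (A1), put $v_k=(x_k-\bar x)/t_k$. For $t_k\ge T$,

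$$\frac{f(x_k)-f(\bar x)}{t_k}\in\frac{f(\bar x+Tv_k)-f(\bar x)}T+D.$$

Now let $k\to\infty$ and then $T\to\infty$.

**Theorem 5.2.** *Let $(C,f)$ have the asymptotic problem $(C^\infty,h)$, and let $\varphi_0=\nu$. Suppose that $(C,f)$ is convex or that $\varphi(u)/\nu(u)\to1$ as $\|u\|\to\infty$. Then, for $0\le\varepsilon'<\varepsilon$,*

$$Q_h(\varepsilon')\subset\operatorname*{Liminf}_{t\to\infty}t^{-1}\mathrm{QE}(\varepsilon,\varphi)\subset\mathrm{QW}(\varepsilon,\varphi)^\infty\subset Q_h(\varepsilon),$$

*where $\operatorname{Liminf}$ is the Painlevé–Kuratowski lower limit. For all but countably many $\varepsilon$,*

$$\mathrm{QE}(\varepsilon,\varphi)^\infty=\mathrm{QW}(\varepsilon,\varphi)^\infty=Q_h(\varepsilon).$$

**Proof.** The middle inclusion is immediate. For the last one, let $v\in\mathrm{QW}(\varepsilon,\varphi)^\infty$ and suppose that $u\in C^\infty$ dominates $v$ in the asymptotic problem. It still does so for some parameter $\varepsilon''>\varepsilon$. Lemma 3.3 gives $x_k\in\mathrm{QW}(\varepsilon'',\nu)$ and $t_k\to\infty$ with $x_k/t_k\to v$. Let $y(t)$ correspond to $u$ in (A2). By (A1),

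$$\frac{f(x_k)-f(y(t_k))}{t_k}\in h(v)-h(u)+o(1)+D.$$

By (3.1), $y(t_k)$ dominates $x_k$ for large $k$, which is impossible.

For the first inclusion, let $v\in Q_h(\varepsilon')$ and take $x(t)$ from (A2). Form the sections with $\nu$. We claim that

$$\sup\{\|y-x(t)\|:y\in S_\varepsilon(x(t))\}=o(t).\tag{5.6}$$

Otherwise there are $t_k\to\infty$, $\eta>0$ and $y_k\in S_\varepsilon(x(t_k))$ with $r_k=\|y_k-x(t_k)\|\ge\eta t_k$. We may assume that $t_k/r_k\to a\ge0$ and $y_k/r_k\to u\in C^\infty$, where $\|u-av\|=1$. Divide the inequalities defining the section by $r_k$. Using (A1) and (A2), we get

$$h_\lambda(u)+\varepsilon\nu(u-av)\le a\,h_\lambda(v)\quad\forall\lambda\in\Lambda.$$

If $a>0$, then $u/a$ dominates $v$ for the parameter $\varepsilon'$. If $a=0$, then for large $T$ and all $\lambda\in\Lambda$,

$$h_\lambda(Tu)+\varepsilon'\nu(Tu-v)\le-(\varepsilon-\varepsilon')T\nu(u)+\varepsilon'\nu(-v)<h_\lambda(v).$$

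Both cases contradict $v\in Q_h(\varepsilon')$, so (5.6) holds. For large $t$, Lemma 3.2 now gives $z(t)\in\mathrm{QE}(\varepsilon,\nu)\subset\mathrm{QE}(\varepsilon,\varphi)$ with $z(t)/t\to v$.

The final assertion follows from Lemma 2.1, applied to the closed sets $\operatorname{Liminf}_t t^{-1}\mathrm{QE}(\varepsilon,\varphi)$. □

The first inclusion is an existence theorem with a prescribed direction: quasi-solutions of the asymptotic problem are approximated by quasi-solutions of $(\mathcal P)$ at all large scales. The countable exceptional set cannot be reduced to a finite one.

**Example 5.2.** Let $e_1,e_2,\dots$ be any distinct numbers in $[1,2]$. Choose disjoint open intervals $I_j\subset(-1,0)$, ordered like the $e_j$; for instance, give $I_j$ the length $2^{-j}$ and the left endpoint $-1+\sum_{e_l<e_j}2^{-l}$. Let $\eta:[-1,0]\to[1,2]$ be nondecreasing and equal to $e_j$ on $I_j$. On $I_j$, the convex function $s\mapsto-\int_s^0\eta$ equals $e_js+b_j$, with $b_j\in[-1,0]$.

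Take $D=\mathbb R_+$, $G=\{1\}$, $\varphi=\nu=\|\cdot\|_1$ and

$$C=\{x\in\mathbb R^2:x_1\le0\},\qquad h(x)=\sup_j(e_jx_1+b_jx_2),\qquad f(x)=h(x)+\exp(x_1).$$

This convex problem has the asymptotic problem $(C,h)$. On the open cone $U_j=\{x:x_2>0,\ x_1/x_2\in I_j\}$ we have $\nabla h=(e_j,b_j)$, whose dual norm is $e_j$. So $U_j\subset Q_h(e_j)$. But $\partial f/\partial x_1>e_j$ on $U_j$. Therefore $U_j$ misses $\mathrm{QW}(e_j,\varphi)$, and hence also its asymptotic cone. Every $e_j$ is exceptional.
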